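\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\CORE}{\mathrm{CORE}}
\newcommand{\Piv}{\mathrm{Piv}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\E}{\mathbb{E}}

\title{Sharp Minimax Risk for Recovering Reducts and the Core:\\
Pivotal Atoms, Noisy Labels and a Computational Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Highlights}
\begin{itemize}\itemsep0pt
\item The minimax risk of both targets is found within a factor 3, with leading constant 1
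\item Sample-size bounds at 99\% confidence match within 0.5\%, up to rounding, in any dimension
\item Sharp sample sizes hold for every function of the support, including under label noise
\item Equal floor radii allow a core--family gap that is linear in the number of attributes
\item The sample size of the family is NP-hard to approximate within any constant factor
\end{itemize}

\begin{abstract}
Tran recently bounded the minimax risk of recovering the reduct family and the core of a population on structural-zero classes. With $p$ attributes, the two sides of those bounds differ by a factor $4p$ for the core and $4\binom{p}{\lfloor p/2\rfloor}$ for the family. We close this gap. Call a configuration pivotal if deleting it from the support changes the target, and let $\Lambda$ be the largest expected number of pivotal configurations missed by the sample, over the populations of the class. For every class and every sample size, the minimax risk lies between $\Lambda/(1+\Lambda+\min\{1,\Lambda\})$ and $\min\{1,\Lambda\}$. These bounds differ by a factor of at most three, and their ratio tends to one as the risk tends to zero. We then allow unknown and noisy labels and an arbitrary function of the support as the target. The same quantity gives the sample complexity at error level $\delta$ within a factor $1+O(\delta)$, up to rounding, and the plug-in estimator attains it. Finally, when no configuration is known to occur, the resulting sample-size formula has a polynomial-time approximation scheme for the core, whereas any constant-factor approximation for the family is NP-hard.
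\end{abstract}

\section{Introduction}\label{sec:intro}

Rough-set theory summarises a decision table by its reducts, the minimal sets of attributes that determine the decision, and by its core, the attributes common to all reducts \cite{pawlak1991}. If the rows are drawn at random, both summaries are estimates, and a row that was never drawn can make them wrong. The analyst then needs to know how large the table must be, and whether any procedure can do appreciably better than reducing the observed table.

Within rough-set theory, sampling has been studied through dynamic reducts \cite{bazan1994} and through a sampling theory for the classical and variable-precision models \cite{curry2004}. Database theory has sample bounds for approximately valid dependencies \cite{kivinen1995}. The closest work is that of Tran \cite{tran2026}, who posed exact recovery of the reduct family $\cR$ and the core as a minimax problem. A structural-zero class in that paper specifies the possible configurations, their labels, those known to occur, and a probability floor for each. Theorem~17 of \cite{tran2026} bounds the minimax risk $\Risk_n$ of a target $\Psi$ through a floor radius $\nu_\Psi$:
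\begin{equation}\label{eq:tran}
\tfrac12(1-\nu_\Psi)^n\le \Risk_n\le K_\Psi(1-\nu_\Psi)^n,\qquad
K_{\CORE}=2p,\quad K_{\cR}=2B_p,\quad B_p=\tbinom{p}{\lfloor p/2\rfloor}.
\end{equation}
This identifies the error exponent. At a fixed confidence level it leaves the sample size undetermined by a factor of order $\log p$ for the core and of order $p$ for the family. The dependence on $p$ and the treatment of noisy labels are left open in \cite[Section~8.3]{tran2026}. We know of no sharper bounds.

Two other areas supply relevant ideas. In Boolean complexity, the sensitivity of a function counts the single-coordinate changes that alter its value. Nisan showed that it equals certificate complexity for monotone functions \cite{nisan1991}. Gopalan, Nisan, Servedio, Talwar and Wigderson showed that low sensitivity implies stability under random changes at every input, by making the changes one at a time \cite[Lemmas~15 and~16]{gopalan2016}. Our two upper bounds adapt these ideas to a sample of fixed size, in which the events that configurations are missed are dependent and have unequal probabilities.

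In discrete probability and statistics, mass floors appear in coupon collection and in support estimation. Anceaume, Busnel, Schulte-Geers and Sericola showed that collection is slowest when all masses but one equal a common floor \cite{anceaume2015}. Laws of that shape are extremal here too. For approximating the size of a support, the plug-in estimator is known to be suboptimal \cite{wu2019}. Our results show that exact recovery admits no comparable gain.

We replace the floor radius, which records only the cheapest way to change the target, by a sum over all configurations whose deletion changes it in one population. This pivotal sum leads to three contributions.

1) Under deterministic labels, the pivotal sum gives the minimax risk of both targets within a factor of three, and with leading constant one as the risk tends to zero (Theorem~\ref{thm:main}). The statement is uniform in the class and the sample size. It also shows that the constants $K_\Psi$ in Eq.~\eqref{eq:tran} cannot be reduced, and that the family can need order $p$ times as many observations as the core when their radii are equal (Proposition~\ref{prop:equal}).

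2) For every function of the support, the pivotal sum gives the sample complexity within a factor $1+O(\delta)$, up to rounding (Theorem~\ref{thm:general}). This covers unknown labellings and the positive-region and generalised-decision reducts of inconsistent tables \cite{miao2009}.

3) We study the cost of evaluating these formulas. With no known configurations, the core has an explicit rate in terms of bipartite matchings and a polynomial-time approximation scheme (Theorem~\ref{thm:core}). For the family, every constant-factor approximation of the sample complexity is NP-hard (Theorem~\ref{thm:hard}). Unlike the floor radius, therefore, no characterisation with universal constants can be computed in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.

Section~\ref{sec:prelim} collects the facts about decision tables that we use, and Section~\ref{sec:model} defines the classes and the pivotal sum. Sections~\ref{sec:det}--\ref{sec:comp} prove the three contributions in turn. Section~\ref{sec:disc} discusses their scope and Section~\ref{sec:concl} concludes.

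\section{Preliminaries}\label{sec:prelim}

This section fixes notation and isolates the properties of reducts on which Section~\ref{sec:det} rests. Logarithms are natural, and $T-z$ abbreviates $T\setminus\{z\}$.

\subsection{Reducts and core}

Let $C$ be a set of $p$ condition attributes. An \emph{atom} is a condition vector together with a label. A finite set $T$ of atoms is \emph{consistent} if its condition vectors are distinct. A \emph{conflict} is a pair of atoms with different labels, and its \emph{discernibility set} consists of the attributes on which the two atoms differ \cite{skowron1992}. A conflict with discernibility set $e$ is a \emph{witness} of $e$.

\begin{definition}[reducts, core and clutter]
Let $T$ be consistent. A set $B\subseteq C$ is \emph{sufficient} on $T$ if it meets the discernibility set of every conflict in $T$. The minimal sufficient sets form the \emph{reduct family} $\cR(T)$, and their intersection is $\CORE(T)$. The minimal discernibility sets form the \emph{clutter} $\cC(T)$.
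\end{definition}

An attribute $a$ lies in $\CORE(T)$ exactly when $C\setminus\{a\}$ is insufficient, that is, when $\{a\}$ has a witness in $T$. Put $E_{\cR}(T)=\cC(T)$, and let $E_{\CORE}(T)$ consist of the singletons in $\cC(T)$.

\subsection{Deleting atoms}

Part (i) of the next lemma is the deletion criterion of \cite[Proposition~13]{tran2026}.

\begin{lemma}[deletions]\label{lem:del}
Let $T$ be consistent, $T'\subseteq T$ and $\Psi\in\{\cR,\CORE\}$.
\begin{enumerate}\itemsep0pt
\item[(i)] $\Psi(T')=\Psi(T)$ if and only if every $e\in E_\Psi(T)$ has a witness in $T'$.
\item[(ii)] If $\Psi(T')=\Psi(T)$ and $T'\subseteq T''\subseteq T$, then $\Psi(T'')=\Psi(T)$.
\item[(iii)] For each value $\psi\ne\Psi(T)$, at most two atoms $z\in T$ satisfy $\Psi(T-z)=\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e\in\cC(T)$. By minimality, the conflicts of $T$ that agree on $C\setminus e$ are exactly the witnesses of $e$. So $e$ has a witness in $T'$ if and only if $C\setminus e$ is insufficient on $T'$. For either target, the value $\Psi(T')$ therefore determines which members of $E_\Psi(T)$ have a witness in $T'$. This gives the forward implication in (i). The converse is immediate for the core. For the family, if all of $\cC(T)$ is witnessed in $T'$, a set sufficient on $T'$ meets every member of $\cC(T)$, so $T$ and $T'$ have the same sufficient sets. Part (ii) follows from (i).

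For (iii), suppose that some atom gives the value $\psi$. There is then one $e\in E_\Psi(T)$ that has no witness in any $T-z$ with $\Psi(T-z)=\psi$. A fixed witness of $e$ in $T$ contains every such $z$.
\end{proof}

\section{Population classes and the pivotal sum}\label{sec:model}

This section enlarges the model of \cite{tran2026} and introduces the quantity that governs the risks.

\subsection{Floor classes}

\begin{definition}[floor class]
Fix a finite set $S$ of atoms, a set $S_0\subseteq S$ of \emph{known} atoms and floors $w:S\to(0,1]$. Let $\cT$ be a nonempty family of nonempty sets $T$, called \emph{admissible supports}, with $S_0\subseteq T\subseteq S$ and $w(T)\le1$. Assume that $T'\in\cT$ whenever $S_0\subseteq T'\subseteq T\in\cT$ and $T'\neq\emptyset$. The \emph{floor class} $\cQ$ consists of the laws $Q$ with $\operatorname{supp}Q\in\cT$ and $Q\ge w$ on $\operatorname{supp}Q$. It is \emph{consistent} if every admissible support is consistent.
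\end{definition}

The \emph{structural-zero classes} of \cite{tran2026} are the consistent floor classes with $S\in\cT$. They fix the labelling in advance. A consistent floor class can leave it unknown, by listing several labels for a condition vector in $S$ and admitting only consistent supports. A general floor class also allows several labels to occur together.

If $Q\in\cQ$ has support $T$, and $W\subseteq T\setminus S_0$ with $W\ne T$, then $Q_W=Q(\cdot\mid T\setminus W)$ belongs to $\cQ$. An i.i.d.\ sample from $Q$, conditioned to miss $W$, is an i.i.d.\ sample from $Q_W$.

\subsection{Risks and sample complexity}

A \emph{target} is any function $\Psi$ on $\cT$, and $\Psi(Q)$ means $\Psi(\operatorname{supp}Q)$. Let $O_n$ be the set of atoms seen in $n\ge1$ independent draws. As in \cite{tran2026}, the \emph{plug-in estimator} is $\hat\Psi_n=\Psi(O_n\cup S_0)$. The minimax risk, the plug-in risk and the sample complexity are
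\begin{gather*}
\Risk_n=\inf_{\tilde\Psi}\sup_{Q\in\cQ}Q^n\{\tilde\Psi\ne\Psi(Q)\},\qquad
\rho_n=\sup_{Q\in\cQ}Q^n\{\hat\Psi_n\ne\Psi(Q)\},\\
n_\Psi(\delta)=\min\{n\ge1:\Risk_n\le\delta\}.
\end{gather*}
The estimators $\tilde\Psi$ may be randomised and may depend on the class. Clearly $\Risk_n\le\rho_n$.

\subsection{Pivotal atoms}

\begin{definition}[pivotal atoms and pivotal sum]
An atom $z\in T\setminus S_0$ is \emph{pivotal} in $T\in\cT$ if $T\ne\{z\}$ and $\Psi(T-z)\ne\Psi(T)$. Write $\Piv(T)$ for the set of these atoms. An atom is \emph{relevant} if it is pivotal in some admissible support. The \emph{pivotal sum} is
\begin{equation}\label{eq:Lambda}
\Lambda_\Psi(t)=\max_{Q\in\cQ}\ \sum_{z\in\Piv(\operatorname{supp}Q)}(1-Q(z))^t,\qquad t\ge0.
\end{equation}
\end{definition}

The maximum exists because $\cQ$ is a finite union of simplices, one for each support. If no atom is relevant, the plug-in estimator never errs. We exclude this case, write $\nu$ for the smallest floor of a relevant atom, and drop the subscript $\Psi$ when the target is clear.

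On a structural-zero class, $\nu$ is the radius $\nu_\Psi$ in Eq.~\eqref{eq:tran}. Indeed, that radius is the least weight $w(V)$ of a set $V\subseteq T\setminus S_0$, $V\neq T$, whose deletion from some $T\in\cT$ changes the target. A pivotal atom forms such a set. Conversely, deleting the atoms of $V$ one at a time shows that $V$ contains a relevant atom.

Call a member of $\cQ$ \emph{extreme} if at most one of its atoms has mass above its floor.

\begin{lemma}[properties of the pivotal sum]\label{lem:basic}
(i) $\Lambda$ is continuous and decreases strictly from $\Lambda(0)=\max_T|\Piv(T)|\ge1$ to $0$.
(ii) $(1-\nu)^t\le\Lambda(t)\le\Lambda(0)(1-\nu)^t$.
(iii) $\Lambda(ct)\le\Lambda(t)^c$ for $c\ge1$.
(iv) For $t\ge1$, the maximum in Eq.~\eqref{eq:Lambda} is attained at an extreme law.
\end{lemma}

\begin{proof}
A support with a pivotal atom has a second atom, so every base $1-Q(z)$ in Eq.~\eqref{eq:Lambda} lies in $[\min w,1-\nu]\subset(0,1)$. This gives (i) and the upper bound in (ii). For the lower bound, take a support with a pivotal atom of floor $\nu$ and put the surplus $1-w(T)$ on another atom. Part (iii) is the inequality $\sum q_z^c\le(\sum q_z)^c$. For $t\ge1$ the sum is convex on each simplex, whose vertices are extreme laws.
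\end{proof}

For $0<\delta<1$, let $N_\Psi(\delta)>0$ be the unique solution of $\Lambda_\Psi(N)=\delta$.

\section{Minimax risk under deterministic labels}\label{sec:det}

Throughout this section $\cQ$ is a consistent floor class and $\Psi\in\{\cR,\CORE\}$.

\subsection{Merging non-pivotal atoms}

A sample can contain every pivotal atom and still give the wrong answer, because several other atoms may matter jointly. The next lemma shows that such populations are never needed to attain the worst case.

\begin{lemma}[merging]\label{lem:merge}
$\rho_n\le\Lambda(n)$ for every $n\ge1$.
\end{lemma}

\begin{proof}
We bound the error at $Q\in\cQ$ by induction on the size of its support $T$.

Suppose first that at most one atom of $T\setminus S_0$ is non-pivotal, which includes the case $|T|=1$. If all pivotal atoms are seen, then $O_n\cup S_0$ is either $T$ or a nonempty set $T-z$ with $z$ non-pivotal, and the estimate is correct. By the union bound the error is at most $\Lambda(n)$.

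Otherwise let $y,z\in T\setminus S_0$ be distinct and non-pivotal. Form $Q^{[y]}$ by moving the mass of $z$ to $y$, and $Q^{[z]}$ by moving the mass of $y$ to $z$. Both laws lie in $\cQ$, have smaller support than $Q$, and have target $\Psi(T)$.

Generate a sample from $Q$ in two stages. First draw $n$ times with $y$ and $z$ identified. Then resolve the identified draws in order, using independent variables $\xi_1,\xi_2,\ldots\in\{y,z\}$ with probabilities proportional to $Q(y)$ and $Q(z)$. Form a second sample by resolving all of those draws as $\xi_1$. Given $\xi_1$, the second sample is i.i.d.\ from $Q^{[\xi_1]}$, so by induction its plug-in value differs from $\Psi(T)$ with probability at most $\Lambda(n)$. Every atom of the second sample occurs in the first. By Lemma~\ref{lem:del}(ii), the first sample gives $\Psi(T)$ whenever the second does.
\end{proof}

\subsection{Simultaneous deletion neighbours}

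The lower bound in Eq.~\eqref{eq:tran} compares a population with one conditional law $Q_W$. We use the same neighbours, but all at once. Lemma~\ref{lem:del}(iii) ensures that the errors they force overlap very little.

\begin{lemma}[lower bounds]\label{lem:lower}
With $\Lambda=\Lambda(n)$ and $q=(1-\nu)^n$,
\[
\Risk_n\ge\max\Big\{\frac{\Lambda}{2+\Lambda},\ \frac{\Lambda}{1+2\Lambda},\ \frac{q}{1+q}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\tilde\Psi$ have worst-case error $r$, and let $Q\in\cQ$ have support $T$. Probabilities below refer to $Q^n$ and the randomisation of $\tilde\Psi$. The event $F=\{\tilde\Psi\ne\Psi(T)\}$ has probability at most $r$. For $z\in\Piv(T)$ put
\[
A_z=\{z\notin O_n\},\qquad q_z=\Pr(A_z)=(1-Q(z))^n,\qquad F_z=A_z\cap\{\tilde\Psi=\Psi(T-z)\}.
\]
Given $A_z$, the sample is i.i.d.\ from $Q_{\{z\}}\in\cQ$. Hence
\begin{equation}\label{eq:Fz}
F_z\subseteq F,\qquad \Pr(F_z)\ge(1-r)q_z .
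\end{equation}
For distinct $y,z\in\Piv(T)$ we also have
\begin{equation}\label{eq:neg}
\Pr(A_y\cap A_z)=(1-Q(y)-Q(z))^n\le q_yq_z .
\end{equation}
Choosing $Q$ with a pivotal atom of mass $\nu$ gives $r\ge(1-r)q$, which is the third bound.

Now let $Q$ attain $\Lambda$. Call distinct pivotal atoms $y,z$ \emph{twins} if $\Psi(T-y)=\Psi(T-z)$. By Lemma~\ref{lem:del}(iii) an atom has at most one twin, and $F_y\cap F_z=\emptyset$ unless $y,z$ are twins. Each outcome thus lies in at most two of the events $F_z$. So $2r\ge(1-r)\Lambda$, which is the first bound. It implies the second when $\Lambda\ge1$.

Let $\Lambda<1$. The first bound gives $r\ge\Lambda/3$. Since the twin pairs are disjoint,
\[
r\ge\sum_z\Pr(F_z)-\sum_{\text{twins }\{y,z\}}q_yq_z\ge(1-r)\Lambda-\frac{\Lambda^2}{4}\ge(1-2r)\Lambda .
\]
This is the second bound.
\end{proof}

\subsection{Main theorem}

\begin{theorem}[sharp minimax risk]\label{thm:main}
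Let $\cQ$ be a consistent floor class, for example a structural-zero class, and let $\Psi\in\{\cR,\CORE\}$. For every $n\ge1$, with $\Lambda=\Lambda_\Psi(n)$,
\begin{equation}\label{eq:main}
\frac{\Lambda}{1+\Lambda+\min\{1,\Lambda\}}\le\Risk_n\le\rho_n\le\min\{1,\Lambda\}.
\end{equation}
In particular, the outer terms differ by a factor of at most $3$, and $\Lambda-2\Lambda^2\le\Risk_n\le\Lambda$. For $0<\delta<1/3$,
\begin{equation}\label{eq:main-n}
\frac{\log(1/\delta-2)}{\log(1/\delta)}\,N_\Psi(\delta)\le n_\Psi(\delta)\le\lceil N_\Psi(\delta)\rceil .
\end{equation}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:merge} and~\ref{lem:lower} give Eq.~\eqref{eq:main}, and with it the upper bound in Eq.~\eqref{eq:main-n}. The ratio of the outer terms is $1+2\min\{\Lambda,1/\Lambda\}$. If $\Risk_n\le\delta$, then $\Lambda(n)/(1+2\Lambda(n))\le\delta$, so $\Lambda(n)\le(1/\delta-2)^{-1}$. Put $c=\log(1/\delta)/\log(1/\delta-2)>1$. Lemma~\ref{lem:basic}(iii) gives $\Lambda(cn)\le\delta$, and hence $cn\ge N_\Psi(\delta)$.
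\end{proof}

These results contain Eq.~\eqref{eq:tran}. Fix one witness for each member of $E_\Psi(T)$. By Lemma~\ref{lem:del}(i), these pairs contain every pivotal atom, so
\begin{equation}\label{eq:count}
|\Piv(T)|\le2|E_\Psi(T)|\le K_\Psi,
\end{equation}
where the family case uses Sperner's theorem. Thus $\Lambda(n)\le K_\Psi(1-\nu)^n$. The third bound of Lemma~\ref{lem:lower} is at least $\frac12(1-\nu)^n$. Table~\ref{tab:factors} compares the sample-size guarantees.

\begin{table}[ht]
\centering\small
\caption{Ratio of the upper to the lower sample-size bound at $\delta=0.01$, before rounding to integers.}\label{tab:factors}
\medskip
\begin{tabular}{rccc}
\toprule
$p$ & Eq.~\eqref{eq:tran}, core & Eq.~\eqref{eq:tran}, family & Theorem~\ref{thm:main}, either target\\
\midrule
5 & 1.77 & 1.94 & $<1.005$\\
15 & 2.05 & 3.60 & $<1.005$\\
100 & 2.53 & 18.43 & $<1.005$\\
\bottomrule
\end{tabular}
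\end{table}

\begin{corollary}[exact prefactor]\label{cor:prefactor}
Let $\kappa$ be the largest number of pivotal atoms of mass exactly $\nu$ in a single member of $\cQ$. Then $\Risk_n/(1-\nu)^n\to\kappa$ as $n\to\infty$.
\end{corollary}

\begin{proof}
We have $\Lambda(n)\ge\kappa(1-\nu)^n$. For each of the finitely many extreme laws, the sum in Eq.~\eqref{eq:Lambda} divided by $(1-\nu)^n$ tends to an integer that is at most $\kappa$. Hence $\Lambda(n)/(1-\nu)^n\to\kappa$ by Lemma~\ref{lem:basic}(iv). Finally, $\Risk_n/\Lambda(n)\to1$ by Theorem~\ref{thm:main}.
\end{proof}

\begin{example}[exact sample complexities]
Section~6.4 of \cite{tran2026} considers the vectors $000,001,100,111$ with labels $0,0,1,0$, floors $\frac14,\frac14,\frac14,0.02$ and $S_0=\emptyset$. At $\delta=0.01$ it obtains $14\le n_{\CORE}\le23$ and $194\le n_{\cR}\le317$.

For the core, only $000$ and $100$ are relevant, and $\Lambda(t)=2(3/4)^t$. Since $\Lambda(18)>1/98$ and $\Lambda(19)<1/100$, we get $n_{\CORE}=19$. For the family, $\nu=0.02$ and $\Lambda(228)\le0.98^{228}+3(3/4)^{228}<1/100$. Since $0.98^{227}>1/99$, the third bound of Lemma~\ref{lem:lower} gives $n_{\cR}=228$.
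\end{example}

\subsection{Separation with equal radii}

In the separation theorem of \cite[Theorem~9]{tran2026}, the family is expensive because one atom is very rare. The pivotal sum reveals a second cause, namely a large number of equally rare pivotal atoms.

\begin{proposition}[dependence on the number of attributes]\label{prop:equal}
(a) For every $p\ge2$ and each target, some structural-zero class has $\Risk_n/(1-\nu_\Psi)^n\to K_\Psi$.
(b) Fix $0<\delta<1/3$. There are structural-zero classes on $p\ge5$ attributes, with $S_0=\emptyset$, a uniform floor and $\nu_{\cR}=\nu_{\CORE}$, for which $n_{\cR}(\delta)/n_{\CORE}(\delta)=\Theta(p)$.
\end{proposition}

\begin{proof}
Let $\mathcal E$ be a nonempty antichain of nonempty proper subsets of $C$, containing $s$ singletons. For $e\in\mathcal E$, let the atom $u_e$ have label $0$ and the value $(e,0)$ on every attribute. Let $v_e$ have label $1$, the value $(e,1)$ on $e$ and the value $(e,0)$ elsewhere. Add one atom of label $0$ with a new value on every attribute. Take $S_0=\emptyset$ and the uniform floor $\lambda=1/(2|\mathcal E|+1)$.

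The pair $\{u_e,v_e\}$ witnesses $e$, and every other conflict has discernibility set $C$. The clutter of any support is therefore a subfamily of $\mathcal E$ or equals $\{C\}$. On the full support each $e\in\mathcal E$ has a unique witness. Eq.~\eqref{eq:count} and the uniform law give
\[
\Lambda_{\cR}(t)=2|\mathcal E|(1-\lambda)^t,\qquad \Lambda_{\CORE}(t)=2s(1-\lambda)^t .
\]
For (a), let $\mathcal E$ consist of all singletons or of all sets of size $\lfloor p/2\rfloor$, and apply Theorem~\ref{thm:main}. For (b), take one singleton $\{a\}$ and all subsets of $C\setminus\{a\}$ of size $\lfloor(p-1)/2\rfloor$. Both radii equal $\lambda$, we have $N_{\CORE}(\delta)\ge1$, and
\[
\frac{N_{\cR}(\delta)}{N_{\CORE}(\delta)}=\frac{\log(2(B_{p-1}+1)/\delta)}{\log(2/\delta)}=\Theta(p).
\]
Eq.~\eqref{eq:main-n} completes the proof.
\end{proof}

By Eq.~\eqref{eq:tran}, order $p$ is the largest ratio possible when the radii are equal.

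\section{Noisy labels and arbitrary targets}\label{sec:general}

In an inconsistent table, a new atom can remove an attribute from the core as well as add one, so Lemma~\ref{lem:del} is unavailable. This section assumes nothing about the target. Its upper bound needs to control the probability of missing one atom given which other atoms were seen.

\subsection{Conditional probability of missing an atom}

Fix $0<\eta\le1/25$, and put $\gamma=1-4\eta$ and $\theta=\eta^\gamma$. As $\eta\log(1/\eta)$ increases on this range, $\theta\le25^{4/25}\eta\le1.68\,\eta$. It follows that
\begin{equation}\label{eq:theta}
\theta\le2\eta,\qquad \frac{2\theta}{1-\theta}\le4\eta .
\end{equation}
The proof of the next lemma combines an induction on the conditioning set, as in the Lov\'asz local lemma \cite{erdos1975}, with a derivative formula of Russo's type \cite{russo1981}.

\begin{lemma}[conditional absence]\label{lem:cond}
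Let $P$ be a law on a finite set, and let $A$ be a set of atoms with $(1-P(z))^n\le\eta$ for all $z\in A$. Then $P^n\{A\subseteq O_n\}>0$, and for every $x\in A$,
\begin{equation}\label{eq:cond}
P^n\{x\notin O_n\mid A-x\subseteq O_n\}\le(1-P(x))^{\gamma n}\le\theta .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $|A|$, for all laws simultaneously. The cases $|A|\le1$ are clear. Positivity for $A$ follows from positivity for $A-x$ and Eq.~\eqref{eq:cond}, so only the first inequality in Eq.~\eqref{eq:cond} needs proof.

Let $|A|\ge2$ and $\mu=1-\eta^{1/n}$. Every atom of $A$ has mass at least $\mu$, so $\mu\le1/2$. Hence $2^{-n}\le\eta$, which gives $n\ge5$ and $\gamma n\ge1$.

\emph{Step 1 (interpolation).} Put $B=A-x$. For $0\le u\le P(x)$, let $P_u$ give mass $u$ to $x$ and distribute the rest in proportion to $P$. Then $P_u\ge P$ on $B$, so the induction hypothesis applies to $P_u$ and $B$. Thus the polynomial $g(u)=P_u^n\{B\subseteq O_n\}$ is positive. The conditional probability in Eq.~\eqref{eq:cond} equals
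\begin{equation}\label{eq:ratio}
(1-P(x))^n\,g(0)/g(P(x)).
\end{equation}
Replacing each draw from $P_u$ by $x$, independently with probability $h/(1-u)$, yields a sample from $P_{u+h}$. Two or more replacements have probability $O(h^2)$. A single replacement destroys the event $B\subseteq O_n$ exactly when it removes the only occurrence of an atom of $B$. Therefore, for $0<u<P(x)$,
\begin{equation}\label{eq:russo}
-(1-u)g'(u)=\sum_{z\in B}P_u^n\{B\subseteq O_n,\ z\text{ occurs exactly once}\}.
\end{equation}

\emph{Step 2 (one term).} Fix $z\in B$ and put $v=P_u(z)\in[\mu,1)$. Let $G_j$ be the probability that $j$ draws from $P_u$, conditioned to avoid $z$, contain all of $B-z$. Since $G_{n-1}\le G_n$, the term of $z$ in Eq.~\eqref{eq:russo} is
\[
nv(1-v)^{n-1}G_{n-1}\le\frac{nv}{1-v}\,P_u^n\{z\notin O_n,\ B-z\subseteq O_n\}\le\frac{nv}{1-v}\cdot\frac{(1-v)^{\gamma n}}{1-\theta}\,g(u).
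\]
The last step uses the induction hypothesis. Moreover, $(1-v)^{\gamma n-1}\le(1-\mu)^{\gamma n-1}\le2\theta$. By Eq.~\eqref{eq:theta}, the term is at most $4\eta nv\,g(u)$.

\emph{Step 3 (integration).} Summing over $z$ gives $-g'(u)/g(u)\le4\eta n/(1-u)$. Hence $g(0)/g(P(x))\le(1-P(x))^{-4\eta n}$. Substitution in Eq.~\eqref{eq:ratio} proves the claim.
\end{proof}

\subsection{Sample complexity of an arbitrary target}

\begin{theorem}[arbitrary functions of the support]\label{thm:general}
Let $\cQ$ be any floor class and $\Psi$ any target.
\begin{enumerate}\itemsep0pt
\item[(a)] $\Risk_n\ge\Lambda(n)/(1+3\Lambda(n))$ for every $n\ge1$.
\item[(b)] If $(1-\nu)^n\le\eta\le1/25$, then $\rho_n\le\Lambda((1-4\eta)n)/(1-2\eta)$.
\item[(c)] For $0<\delta\le1/25$,
\[
(1-\delta)N_\Psi(\delta)\le n_\Psi(\delta)\le\lceil(1+6\delta)N_\Psi(\delta)\rceil ,
\]
and the plug-in estimator achieves the upper bound.
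\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bound.} We use the second-moment method, with the notation of Lemma~\ref{lem:lower} and a law $Q$ attaining $\Lambda=\Lambda(n)$. Eqs.~\eqref{eq:Fz} and~\eqref{eq:neg} hold for every class and target. We may assume $r<1/3$. The variable $Z=\sum_{z\in\Piv(T)}\mathbf 1_{A_z}$ has mean $\Lambda$, and its variance is at most $\Lambda$ by Eq.~\eqref{eq:neg}. Eq.~\eqref{eq:Fz} gives $\E[Z\mathbf 1_F]\ge(1-r)\Lambda$. By Cauchy--Schwarz,
\[
(1-2r)\Lambda\le\operatorname{Cov}(Z,\mathbf 1_F)\le\sqrt{\Lambda\,r(1-r)} .
\]
Thus $\Lambda\le r(1-r)/(1-2r)^2\le r/(1-3r)$, which proves (a).

\emph{Law of the missed set.} For (b), fix $Q\in\cQ$ with support $T$. Let $A$ be the set of relevant atoms in $T$, let $M=A\setminus O_n$, and put $\phi(V)=Q^n\{M=V\}$. Deleting an atom that is not relevant never changes the target, so $\hat\Psi_n=\Psi(T\setminus M)$.

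Let $W\subseteq V\subseteq A$ and $z\in A\setminus V$. Condition on missing $V$, and apply Lemma~\ref{lem:cond} to the law $Q_V$ and the set $A\setminus V$, whose atoms have mass at least $\nu$. Since $Q_V(z)\ge Q_W(z)$, we obtain
\begin{equation}\label{eq:odds}
\phi(V\cup\{z\})\le\frac{(1-Q_W(z))^{\gamma n}}{1-\theta}\,\phi(V).
\end{equation}

\emph{Deleting in random order.} Give the atoms of $A$ independent uniform marks $U_z\in[0,1]$, independent of the sample, and put $M_s=\{z\in M:U_z<s\}$. Delete the atoms of $M$ from $T$ in the order of their marks. If the estimate is wrong, some deletion changes the target. In that case there are $W\subsetneq A$ and $z\in\Piv(T\setminus W)$ with $z\in M$ and $M_{U_z}=W$. For fixed $W$ and $z$, this event has probability
\[
\int_0^1\sum_{W\subseteq V\subseteq A-z}\phi(V\cup\{z\})\,s^{|W|}(1-s)^{|V\setminus W|}\,ds
\le\frac{(1-Q_W(z))^{\gamma n}}{1-\theta}\int_0^1\Pr\{M_s=W\}\,ds .
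\]
Here we used Eq.~\eqref{eq:odds} and the identity $\Pr\{M_s=W\}=\sum_{V\supseteq W}\phi(V)s^{|W|}(1-s)^{|V\setminus W|}$. Because $Q_W\in\cQ$, the sum of $(1-Q_W(z))^{\gamma n}$ over $z\in\Piv(T\setminus W)$ is at most $\Lambda(\gamma n)$. Summing next over $W$ bounds the error by $\Lambda(\gamma n)/(1-\theta)$. With Eq.~\eqref{eq:theta}, this proves (b).

\emph{Sample sizes.} For $\delta\le1/25$ we have $-\log(1-3\delta)\le3.2\,\delta\le\delta\log(1/\delta)$, so $\delta^\delta\le1-3\delta$. If $\Risk_n\le\delta$, then (a) gives $\Lambda(n)\le\delta/(1-3\delta)\le\delta^{1-\delta}$. By Lemma~\ref{lem:basic}(iii), $n/(1-\delta)\ge N_\Psi(\delta)$.

Conversely, let $n\ge(1+6\delta)N_\Psi(\delta)$. Then $(1-\nu)^n\le\Lambda(n)\le\delta$, so (b) applies with $\eta=\delta$. Since $(1-4\delta)(1+6\delta)\ge1+\delta$, Lemma~\ref{lem:basic}(iii) gives $\rho_n\le\delta^{1+\delta}/(1-2\delta)\le\delta$.
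\end{proof}

\subsection{Inconsistent decision tables}

The \emph{positive region} of $B\subseteq C$ in $T$ consists of the atoms that agree on $B$ with no differently labelled atom of $T$. The \emph{generalised decision} of an atom is the set of labels of the atoms that agree with it on $B$. Each notion defines reducts, as the minimal sets $B$ that give the same result as $C$ \cite{pawlak1991,miao2009}. These reduct families and their cores are functions of the support, so Theorem~\ref{thm:general} applies to them. The floors now refer to pairs of a condition vector and a label.

\begin{example}[noise with one attribute]\label{ex:noise}
Let $p=1$, $k\ge2$, $S=\{1,\dots,k\}\times\{0,1\}$ and $S_0=\{1,\dots,k\}\times\{0\}$. Take a uniform floor $\lambda\le1/(2k)$ and admit every support between $S_0$ and $S$. On $S$, the only reduct of either kind is $\emptyset$. After any atom $(x,1)$ is deleted, the only reduct is $C$. Hence $\Lambda(t)=k(1-\lambda)^t$ for both the family and the core, and $N_\Psi(\delta)=\log(k/\delta)/(-\log(1-\lambda))$. Since $k$ is arbitrary, Theorem~\ref{thm:general}(a) shows that Eq.~\eqref{eq:tran} cannot extend to noisy labels with any constant depending on $p$ alone.
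\end{example}

\section{Computing the sample size}\label{sec:comp}

The maximum in Eq.~\eqref{eq:Lambda} ranges over exponentially many supports. This section studies its computation on structural-zero classes, given as lists of atoms with rational floors. Running times count elementary real operations at unit cost. An approximation of $X$ within a factor $c$ is a number in $[X/c,X]$.

\subsection{The core with no known configurations}

Let $S_0=\emptyset$, $\Psi=\CORE$ and $\CORE(S)\ne\emptyset$. Form a bipartite graph by joining an atom $z$ to an attribute $a$ when $z$ belongs to a witness of $\{a\}$ in $S$.

\begin{definition}[matching radii]
For $k$ between $1$ and the matching number of this graph, $\nu_k$ is the least $u$ such that some $k$ atoms with floors at most $u$ can be matched to distinct attributes.
\end{definition}

Bipartite matching computes all $\nu_k$ in polynomial time. The first is the floor radius, and $\nu_1\le1/2$ because a witness has two atoms. Sums and maxima over $k$ below run over the range of the definition.

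\begin{lemma}[matching bounds]\label{lem:match}
In every support, the pivotal atom with the $j$th smallest floor has floor at least $\nu_{\lceil j/2\rceil}$. Moreover, for all $t\ge0$,
\[
\max_k\,\lceil k/12\rceil(1-\nu_k)^t\le\Lambda_{\CORE}(t)\le2\sum_k(1-\nu_k)^t .
\]
\end{lemma}

\begin{proof}
\emph{Upper bound.} Assign to each pivotal atom an attribute that leaves the core when the atom is deleted. The atom lies in every witness of that attribute in the support, so no attribute is assigned more than twice. Any $j$ pivotal atoms therefore contain $\lceil j/2\rceil$ that can be matched. This proves the first assertion and the upper bound.

\emph{A forest.} For the lower bound, take a set $B$ of $k$ attributes and witnesses $\{z_a,z_a'\}$ of $\{a\}$, $a\in B$, such that the $z_a$ are distinct and have floors at most $\nu_k$. Let $L_a$ be the set of atoms of $S$ that agree with $z_a$ outside $a$. Join $a\in B$ to each atom of $L_a$. This graph is a forest, because around a cycle through $a$ the value of attribute $a$ would change exactly once. For the same reason, one witness for each core attribute of a nonempty set $T$ forms a forest on $T$. Hence
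\begin{equation}\label{eq:forest}
|\CORE(T)|\le|T|-1 .
\end{equation}

\emph{Removing third atoms.} Give the edge from $a$ to $z\in L_a$ the sign $+1$ if $z\in\{z_a,z'_a\}$, and $-1$ otherwise. The vertices of a forest can be signed so that each edge carries the product of the signs of its ends. Let $B'\subseteq B$ consist of $k'\ge k/2$ attributes of equal sign. For $J\subseteq B'$ put $T_J=\bigcup_{a\in J}\{z_a,z'_a\}$. All edges from a given atom to $B'$ have the same sign, so
\begin{equation}\label{eq:line}
L_a\cap T_{B'}=\{z_a,z'_a\}\qquad(a\in B').
\end{equation}

\emph{Random selection.} Include each $a\in B'$ in $J$ independently with probability $1/3$. Let $\pi_a=\Pr\{a\in\CORE(T_{J\setminus\{a\}})\}$. This event is independent of the event $a\in J$. Since $J\subseteq\CORE(T_J)$ and $|T_J|\le2|J|$, Eq.~\eqref{eq:forest} gives
\[
\tfrac23\sum_{a\in B'}\pi_a=\E\,\big|(B'\setminus J)\cap\CORE(T_J)\big|\le\E|J|=k'/3 .
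\]
The expected number of $a\in J$ with $a\notin\CORE(T_{J\setminus\{a\}})$ is therefore $\frac13\sum_a(1-\pi_a)\ge k'/6\ge k/12$. Fix $J$ with at least $\lceil k/12\rceil$ such attributes.

For such an $a$, a witness of $\{a\}$ in $T_J$ must contain $z_a$ or $z_a'$. It then lies in $L_a$, and equals $\{z_a,z'_a\}$ by Eq.~\eqref{eq:line}. So $z_a$ is pivotal in $T_J$. By Eq.~\eqref{eq:forest}, $T_J$ contains an atom other than the $z_a$, $a\in J$. Putting the surplus mass there proves the lower bound.
\end{proof}

\begin{theorem}[computing the core sample size]\label{thm:core}
Let $S_0=\emptyset$ and $0<\delta\le1/12$.
\begin{enumerate}\itemsep0pt
\item[(a)] $N^*/2\le N_{\CORE}(\delta)\le2N^*$, where $N^*=\max_k\log(k/\delta)/(-\log(1-\nu_k))$.
\item[(b)] For every fixed $\varepsilon>0$, $N_{\CORE}(\delta)$ can be approximated within a factor $1+\varepsilon$ in time polynomial in $|S|$ and $p$.
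\end{enumerate}
\end{theorem}

\begin{proof}
Write $N=N_{\CORE}(\delta)$ and $N'=\max_k\log(\lceil k/12\rceil/\delta)/(-\log(1-\nu_k))$.

(a) Lemma~\ref{lem:match} gives $N\ge N'$. Since $k/\delta\le(\lceil k/12\rceil/\delta)^2$, we have $N'\ge N^*/2$. The same lemma gives $\Lambda(2N^*)\le2\sum_k(\delta/k)^2\le4\delta^2\le\delta$.

(b) Choose an integer $K\ge1$, depending only on $\varepsilon$, with $1+2\sum_{k=K+1}^\infty(12/k)^{1+\varepsilon}\le12^\varepsilon$. Let $\Lambda_0$ be the pivotal sum of the floor class obtained by admitting only supports with at most $4K+1$ atoms. Let $\tilde N$ be the least $t\ge N'$ with $\Lambda_0(t)\le\delta$. Then $\tilde N\le N$.

Fix $Q\in\cQ$ with support $T$. Let $J$ consist of its $2K$ pivotal atoms of smallest floor, or all of them if there are fewer. For each $z\in J$, keep one witness of an attribute lost by deleting $z$. If $T\neq J$, also keep one atom of $T\setminus J$ and move to it the mass of all discarded atoms. The resulting member of $\cQ$ has at most $4K+1$ atoms, and the atoms of $J$ remain pivotal with unchanged masses. Bounding the other pivotal atoms by Lemma~\ref{lem:match}, we find
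\[
\Lambda(t)\le\Lambda_0(t)+2\sum_{k>K}(1-\nu_k)^t .
\]
We have $(1-\nu_k)^{\tilde N}\le12\delta/k$. At $t=(1+\varepsilon)\tilde N$, Lemma~\ref{lem:basic}(iii) and the choice of $K$ bound the right side by $12^\varepsilon\delta^{1+\varepsilon}\le\delta$. Hence $N\le(1+\varepsilon)\tilde N$.

Finally, $1\le N'\le\tilde N\le4N'$. On this interval $\Lambda_0(t)$ is a maximum over at most $(4K+1)|S|^{4K+1}$ extreme laws. Bisection therefore finds $\tilde N$ within a factor $1+\varepsilon$ in polynomial time. Rescaling $\varepsilon$ proves (b).
\end{proof}

\subsection{Hardness}

We use the following theorem of Zuckerman \cite{zuckerman2007}, who derandomised a result of H\aa stad: for every $\varepsilon>0$, it is NP-hard to approximate the clique number, equivalently the independence number $\alpha$, of an $m$-vertex graph within $m^{1-\varepsilon}$.

\begin{theorem}[hardness of the sample size]\label{thm:hard}
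Fix $0<\delta\le1/4$ and $0<\varepsilon<1$. Consider structural-zero classes in either of the following cases:
\begin{enumerate}\itemsep0pt
\item[(i)] $\Psi=\cR$ and $S_0=\emptyset$, with any number of labels;
\item[(ii)] $\Psi=\cR$ or $\Psi=\CORE$, with two labels and arbitrary $S_0$.
\end{enumerate}
It is NP-hard to approximate $n_\Psi(\delta)$ within any constant factor. With $n$ part of the input, it is NP-hard to approximate $\Risk_n$ within $p^{1-\varepsilon}$.
\end{theorem}

\begin{proof}
Let $G$ be a graph on $\{1,\dots,m\}$ with independence number $\alpha$, and write $i\sim j$ for adjacency. Adding a vertex adjacent to all others preserves $\alpha$, so we assume that no vertex is isolated. In each case we construct a class with $p\le m+2$ and distinguished \emph{light} atoms $l_1,\dots,l_m$, with the following property:
\begin{quote}
$(*)$ No support has more than $2\alpha$ pivotal light atoms. Some support has $\alpha$ of them and also contains an atom that is not light.
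\end{quote}

\emph{Step 1 (case (i)).} Take atoms $h_i,l_i$, $1\le i\le m$, all with different labels, and attributes $a_0,\dots,a_m$. For $i\ge1$, attribute $a_i$ has value $0$ on $h_i$ and $l_i$, and value $1$ on each $h_j$ with $j\sim i$. Every remaining entry of the table is a value used nowhere else. Thus $l_i$ agrees with $h_i$ on $a_i$ only, and agrees with no other atom on any attribute.

If $\cC(T)=\{C\}$, at most two atoms are pivotal, by Eq.~\eqref{eq:count}. Otherwise, by Lemma~\ref{lem:del}(i), $l_i\in T$ is pivotal exactly when $C\setminus\{a_i\}$ lies in the clutter and has $\{h_i,l_i\}$ as its only witness. This means that $h_i\in T$ and that $T$ contains at most one $h_j$ with $j\sim i$. The indices of the pivotal light atoms then induce a graph of maximum degree at most one, so there are at most $2\alpha$ of them. For a maximum independent set $I$, the support $\{h_i,l_i:i\in I\}$ completes $(*)$.

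\emph{Step 2 (case (ii)).} Take attributes $a_1,\dots,a_m,b_1,b_2$. Let $h_i$ have label $0$, value $0$ on every $a_j$, and value $i$ on $b_1$ and $b_2$. For $j=i$ and for $j\sim i$, let $g_{ij}$ have label $1$ and differ from $h_i$ only by having value $1$ on $a_j$. Put $l_i=g_{ii}$ and $S_0=\{g_{ij}:i\sim j\}$. The conflict $\{h_k,g_{ij}\}$ witnesses $\{a_j\}$ if $k=i$, and $\{a_j,b_1,b_2\}$ otherwise.

For the core, $l_i\in T$ is pivotal exactly when $h_i\in T$ and no $h_j$ with $j\sim i$ lies in $T$. The criterion for the family is the same. Indeed, in a witness of $\{a_i,b_1,b_2\}$ we can replace $l_i$ by a known atom $g_{ji}$ without enlarging the discernibility set, so that set never makes $l_i$ pivotal. The indices of the pivotal light atoms thus form an independent set. The support $S_0\cup\{h_i,l_i:i\in I\}$ completes $(*)$.

\emph{Step 3 (floors).} Let $s=|S|$. Give the light atoms the floor $\lambda=1/s^2$ and all others the floor $1/s$. For $t\ge s^2$,
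\[
s(1-1/s)^t=s(1+1/s)^{-t}(1-\lambda)^t\le s2^{-s}(1-\lambda)^t\le(1-\lambda)^t .
\]
Together with $(*)$, this gives
\begin{equation}\label{eq:hard}
\alpha(1-\lambda)^t\le\Lambda(t)\le3\alpha(1-\lambda)^t\qquad(t\ge s^2).
\end{equation}

\emph{Step 4 (conclusion).} Since $\Lambda(s^2)\ge(1-\lambda)^{1/\lambda}\ge1/4\ge\delta$, Eq.~\eqref{eq:hard} applies at $t=N_\Psi(\delta)$. So $-N_\Psi(\delta)\log(1-\lambda)$ lies between $\log(\alpha/\delta)$ and $\log(3\alpha/\delta)$. By Eq.~\eqref{eq:main-n}, a constant-factor approximation of $n_\Psi(\delta)$ yields an approximation $y$ of $\log(\alpha/\delta)$ within some constant $c$. Then $\delta e^y$ approximates $\alpha$ within $(m/\delta)^{1-1/c}$, which is NP-hard.

For the risk, take $n=s^2\lceil\log(3m)\rceil$. Then $\Lambda(n)\le1$, so $\Lambda(n)/3\le\Risk_n\le\Lambda(n)$ by Theorem~\ref{thm:main}. An approximation of $\Risk_n$ within $p^{1-\varepsilon}$ thus gives one of $\alpha$ within $9(m+2)^{1-\varepsilon}$, which is again NP-hard.
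\end{proof}

For the core, Eq.~\eqref{eq:tran} approximates the risk within $4p$ in polynomial time. By case (ii), the exponent of $p$ in that guarantee is optimal for polynomial-time methods on general structural-zero classes, unless $\mathrm P=\mathrm{NP}$.

\section{Discussion}\label{sec:disc}

We close with the reason for the sharpness of the bounds, the limits of their scope and some remaining questions.

\subsection{Why the plug-in estimator is optimal}

A sample that misses a pivotal atom is an ordinary sample from another member of the class. An estimator that is reliable on the whole class must usually give the answer for that member, and so must repeat almost all errors of this kind made by the plug-in estimator. Lemma~\ref{lem:merge} and Theorem~\ref{thm:general}(b) show that these errors control the worst case. The plug-in estimator does not use the floors, so it is nearly optimal for all choices of floors at once.

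\subsection{Limitations}

The results are worst-case statements, and a particular population may be much easier than its class. For arbitrary targets we determine the sample size sharply, but we do not prove the constant-factor risk bound of Theorem~\ref{thm:main}. Targets that depend on the masses, such as variable-precision reducts or Markov boundaries under noise, are not covered. All claims rest on the proofs above, and no simulation or empirical study was carried out.

\subsection{Future work}

Theorem~\ref{thm:hard} leaves open the family with two labels and no known atoms. It would also be useful to extend Eq.~\eqref{eq:main}, with other constants, to arbitrary targets. The stopping-rule problem raised in \cite{tran2026} remains a separate question, for which $N_\Psi(\delta)$ is the fixed-sample benchmark.

\section{Conclusion}\label{sec:concl}

The largest expected number of missed pivotal atoms determines how hard it is to recover reducts and the core. Under deterministic labels it gives the minimax risk within a factor of three and with leading constant one, whatever the number of attributes. For any function of the support, with or without label noise, it gives the sample complexity within a factor $1+O(\delta)$, up to rounding. Reducing the observed table is therefore essentially optimal. Deciding in advance how large that table must be is tractable for the core when no configuration is known, and NP-hard for the family even up to a constant factor.

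\end{document}
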